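\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}

\title{The R\'enyi Bound of DP-Auditorium:\\ a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A black-box audit of R\'enyi differential privacy needs a lower confidence bound on a R\'enyi divergence. The main sample complexity theorem of Kong, Mu\~noz Medina, Ribero and Syed offers such a bound, of order $\alpha$, from any test function bounded by $C$. We show by a two-point example that the theorem is false as printed. We then prove its conclusion, for the same distributions, test functions and parameters, from $3\sinh^2(\alpha C)\log(2/\beta)/\eta^2$ samples, where $\eta$ is the accuracy and $\beta$ the failure probability. The proof takes less than a page, has no case distinction on $\alpha$, and quotes neither a concentration theorem nor a variational formula. As $\eta$ and then $\beta$ tend to zero, this sample size is within a factor of six of what the estimator requires. We also recover the printed statement, with its exact constants, under a normalization that the original argument uses implicitly.
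\end{abstract}

\section{Introduction}

An audit that accuses a mechanism of violating differential privacy should rarely be wrong. For R\'enyi differential privacy \cite{M17}, the accusation is that the output distributions $P$ and $Q$ on two neighboring datasets have a large R\'enyi divergence. An auditor who sees only samples must therefore bound this divergence from below, with a known probability of error.

The \textsc{DP-Auditorium} library of Kong, Mu\~noz Medina, Ribero and Syed \cite{KMRS} does so by evaluating a variational objective at a bounded test function. Theorem 4.3 of that paper, reproduced below as Claim~\ref{claim}, specifies how many samples this takes. Its proof combines a variational formula from \cite{BDKRW21} with two multiplicative Chernoff bounds.

In this paper we look for the simplest justification of this procedure. The printed theorem cannot be proved, because its sample size is too small. What we prove is the same conclusion with a sample size of the correct order. The argument rests on one observation. The error of the estimator is made of \emph{relative} errors of two empirical means, and a variable in $[e^{-c},e^c]$ has relative standard deviation at most $\sinh c$, under its own law and under every exponential tilt of it. Working with this quantity removes the unknown means from the argument, and the convexity of $\sinh$ absorbs the factor $\alpha/(\alpha-1)$ in the objective.

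\subsection{Contributions.}
\begin{itemize}
\item We give a short, self-contained proof of the corrected theorem (Theorem~\ref{thm:main}). It consists of H\"older's inequality and one elementary tail estimate used twice. All of it is in Appendix~\ref{app:main}.
\item We show that a correction is unavoidable. The printed statement fails for every $\alpha>1$ when $C$ is large (Proposition~\ref{prop:false}), and our sample size cannot be improved for this estimator by more than a constant factor when $\eta$ and $\beta$ are small (Proposition~\ref{prop:tight}).
\item We prove the printed statement, constants included, for test functions $h$ with $\E_Q e^{\alpha h}\ge1$ (Proposition~\ref{prop:normalized}).
\end{itemize}

Section~\ref{sec:setup} fixes notation and records the original claim. Section~\ref{sec:bound} states and discusses the results, and the appendix contains the proofs not given there.

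\subsection{Related work.}

We draw on two bodies of work.

\textbf{Divergence estimation literature.} The closest work is \cite{KMRS}. We keep its estimator, its division of the error into two terms, and its union bound. The objective comes from Birrell et al.\ \cite{BDKRW21}. We need only the easy half of their variational formula, which is a known form of H\"older's inequality (see also \cite{ACD15}).

Later analyses treat the harder problem of two-sided error, uniformly over a class of test functions. Sreekumar and Kato \cite{SK25} use Talagrand's inequality and covering entropy. Kim, Varshney and Alabi \cite{KVA26} obtain confidence intervals for Lipschitz parametric classes. Their width carries a factor $e^{2\alpha C}/(\alpha-1)$, so the resulting sample size grows like $e^{4\alpha C}$ and is unbounded as $\alpha\to1$. They also give a short bound by Markov's inequality, but for a statistic built from the true density ratio. Our counterexample adapts the unseen-outlier argument that McAllester and Stratos \cite{MS20} gave for the Donsker--Varadhan bound. We are not aware of an earlier correction of Claim~\ref{claim}. The separate bound of \cite{KMRS} on the maximum mean discrepancy was sharpened in \cite{GDRR25}, and we do not consider it here.

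\textbf{Concentration literature.} Our tail estimate is assembled from classical parts, and we claim no novelty for it in isolation. The bound on the relative variance is a form of Kantorovich's inequality \cite{K48}, derived in the same way as the Bhatia--Davis inequality \cite{BD00}. Applying a variance bound to tilted laws is the textbook proof of Hoeffding's lemma \cite[Lemma 2.2]{BLM13}. A recent use of this device, leading to Poisson tails where we get gamma tails, is \cite[Appendix B]{BHO26}. The estimate could also be deduced from \cite[Theorem 1]{H63}, but we prove it directly.

\section{Preliminaries}
\label{sec:setup}

\textbf{Notation.} Throughout, $P$ and $Q$ are probability measures on a measurable space $\calX$, and $h\colon\calX\to\mathbb{R}$ is a fixed bounded measurable function. The parameters satisfy $\alpha>1$, $C>0$, $\beta\in(0,1)$ and $\eta\in(0,1]$. We abbreviate
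\[
s=\frac{\alpha-1}{\alpha}\in(0,1),\qquad a=\alpha C,\qquad L=\log(2/\beta).
\]

\begin{definition}
The R\'enyi divergence of order $\alpha$ is
\[
R_\alpha=R_\alpha(P\,\|\,Q)=\frac1{\alpha-1}\log\E_Q\Big[\Big(\frac{dP}{dQ}\Big)^\alpha\Big]
\]
if $P\ll Q$, and is $+\infty$ otherwise.
\end{definition}

\begin{definition}
Let $X_{0,1},\dots,X_{0,n}\sim P$ and $X_{1,1},\dots,X_{1,n}\sim Q$ be independent, and put
\begin{align*}
\mu_1&=\E_P e^{(\alpha-1)h}, & \hat\mu_1&=\frac1n\sum_{i=1}^n e^{(\alpha-1)h(X_{0,i})},\\
\mu_2&=\E_Q e^{\alpha h}, & \hat\mu_2&=\frac1n\sum_{i=1}^n e^{\alpha h(X_{1,i})}.
\end{align*}
The variational objective and its estimator are
\[
R^h_\alpha=\tfrac1s\log\mu_1-\log\mu_2,\qquad
R^{h,n}_\alpha=\tfrac1s\log\hat\mu_1-\log\hat\mu_2 .
\]
\end{definition}

In terms of the ratios $U=\hat\mu_1/\mu_1$ and $V=\hat\mu_2/\mu_2$, the estimation error is
\begin{equation}
\label{eq:error}
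R^{h,n}_\alpha-R^h_\alpha=\tfrac1s\log U-\log V .
\end{equation}
We can now record the statement under study.

\begin{claim}[Theorem 4.3 in \cite{KMRS}; false in general]
\label{claim}
If $|h(x)|<C$ for all $x$ and
\[
n\ge\underline n:=\max\big\{3e^{2(\alpha-1)C},\,2e^{\alpha C}\big\}\,\frac{\log(2/\beta)}{\eta^2},
\]
then, with probability at least $1-\beta$,
\begin{equation}
\label{eq:goal}
R_\alpha\ \ge\ R^{h,n}_\alpha-\log\frac{1+\eta}{1-\eta}.
\end{equation}
\end{claim}

For $\eta=1$ the last logarithm is read as $+\infty$.

\section{R\'enyi Divergence Lower Bound}
\label{sec:bound}

We first state the corrected theorem, then compare it with Claim~\ref{claim}, and finally explain what changes for the tester.

\subsection{Sample complexity}

\begin{theorem}
\label{thm:main}
If $|h|\le C$ and
\begin{equation}
\label{eq:n}
n\ge\frac{3\sinh^2(\alpha C)\log(2/\beta)}{\eta^2},
\end{equation}
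then, with probability at least $1-\beta$,
\[
R_\alpha\ \ge\ R^h_\alpha\ \ge\ R^{h,n}_\alpha-2\eta .
\]
In particular \eqref{eq:goal} holds, because $2\eta\le\log\frac{1+\eta}{1-\eta}$.
\end{theorem}

Two consequences relate this to the printed statement. First, $3\sinh^2(\alpha C)<\frac34e^{2\alpha C}$. Hence Claim~\ref{claim} becomes true, with room to spare, once its term $2e^{\alpha C}$ is changed to $2e^{2\alpha C}$, and the other term of the maximum can then be deleted. Second, if $C\le\log2$ then $\sinh(\alpha C)\le e^{(\alpha-1)C}$, so in that range the claim holds unchanged for every $\alpha$.

Solving \eqref{eq:n} for $\eta$ gives a replacement for \cite[Corollary 4.4]{KMRS}.

\begin{corollary}
\label{cor:eta}
Let $|h|\le C$ and suppose that
\[
\eta:=\sinh(\alpha C)\sqrt{\frac{3\log(2/\beta)}{n}}\le1 .
\]
Then $R_\alpha\ge R^{h,n}_\alpha-2\eta$ with probability at least $1-\beta$.
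\end{corollary}

\subsection{Necessity of the correction}

The estimator overshoots badly when the sample from $Q$ misses a rare point at which $h$ is large.

\begin{proposition}
\label{prop:false}
Suppose that
\begin{equation}
\label{eq:small}
1\le n<\frac{1-\beta}{2}\cdot\frac{1-\eta}{1+\eta}\cdot e^{2\alpha C}.
\end{equation}
Then there are $P,Q$ on $\{0,1\}$ and $h$ with $|h|<C$ for which \eqref{eq:goal} fails with probability at least $(1+\beta)/2>\beta$.
\end{proposition}

\begin{proof}
Choose $c\in(0,C)$ so that \eqref{eq:small} still holds with $c$ in place of $C$. Let $h(1)=c$, $h(0)=-c$, $P(1)=1$ and $Q(1)=q:=(1-\beta)/(2n)$. Then $R_\alpha=\log(1/q)$. With probability at least $1-nq=(1+\beta)/2$, every sample from $Q$ equals $0$. On that event
\[
R^{h,n}_\alpha=2\alpha c>\log\frac1q+\log\frac{1+\eta}{1-\eta}.\qedhere
\]
\end{proof}

For fixed $\alpha$, $\beta$ and $\eta<1$ we have $\underline n=o(e^{2\alpha C})$ as $C\to\infty$. So Claim~\ref{claim} is false, and stays false if $\underline n$ is multiplied by any constant. For a numerical instance, take the values $\alpha=3/2$ and $\beta=1/3$ used in the experiments of \cite{KMRS}, together with $C=4$ and $\eta=1/2$. Then $\underline n=8e^6\log6<5783$, while the right side of \eqref{eq:small} is $e^{12}/9>18000$. At $n=6000$, the bound \eqref{eq:goal} can therefore fail with probability at least $2/3$.

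The original argument has two gaps. Its lower-tail estimate requires $n\ge2e^{\alpha C}L/(\mu_2\eta^2)$, but $\underline n$ omits $\mu_2$, which can be close to $e^{-\alpha C}$. Its upper-tail estimate controls the event $\{U\ge1+\eta\}$, whereas \eqref{eq:error} calls for the larger event $\{U\ge(1+\eta)^s\}$. The next result shows that only the first gap affects the truth of the statement.

\begin{proposition}
\label{prop:normalized}
Claim~\ref{claim} holds, with $\underline n$ unchanged, whenever $\E_Q e^{\alpha h}\ge1$.
\end{proposition}

By Jensen's inequality, the ideal test function $h=\log(dP/dQ)$ satisfies this condition. An auditor who does not know $Q$ cannot in general guarantee it for a learned $h$. Without it, \eqref{eq:n} is the right sample size up to a constant, in the following sense.

\begin{proposition}
\label{prop:tight}
Let $\beta<1/2$, let $z_\beta$ be the upper $\beta$-quantile of the standard normal law, and let $0<r<\frac14z_\beta^2\sinh^2(\alpha C)$. There are $P,Q$ on $\{0,1\}$ and $h$ with $|h|<C$ such that, for all sufficiently small $\eta$ and $n=\lceil r/\eta^2\rceil$, the bound \eqref{eq:goal} fails with probability greater than $\beta$.
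\end{proposition}

Since $z_\beta^2\sim2\log(2/\beta)$ as $\beta\to0$, the ratio of \eqref{eq:n} to this threshold tends to $6$, for every $\alpha$ and $C$.

\subsection{R\'enyi tester}

To repair the \textsc{R\'enyiTester} of \cite[Algorithm 2]{KMRS}, one computes $\eta$ from Corollary~\ref{cor:eta}. The guarantee concerns a fixed $h$. It applies, by conditioning, when $h$ is trained on one sample and evaluated on a fresh one, as in the experiments of \cite{KMRS}. It does not cover maximizing over $h$ on the evaluation sample. If $T$ pairs of datasets are each tested in both orders, running every test at level $\beta/(2T)$ keeps the total probability of a false accusation at most $\beta$.

\section{Conclusion}

The confidence bound behind the R\'enyi tester follows from H\"older's inequality and one estimate on relative variances. Its sample size is governed by $\sinh^2(\alpha C)$, which has the correct order for both small and large $C$ and stays bounded as $\alpha\to1$. The sample size printed in \cite{KMRS} is valid when $\E_Qe^{\alpha h}\ge1$, but not in general. The dimension independence emphasized there is unaffected.

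\appendix
\section{Additional lemmas and proofs}

\subsection{The main theorem}
\label{app:main}

\begin{lemma}
\label{lem:tail}
Let $Z$ take values in $[e^{-c},e^c]$, where $c>0$, and let $W$ be the average of $n$ independent copies of $Z/\E Z$. For $t\ge0$,
\[
\Pr(\log W\ge t)\le\exp\Big(-n\,\frac{e^t-1-t}{\sinh^2c}\Big).
\]
For $t\le0$, the same expression bounds $\Pr(\log W\le t)$.
\end{lemma}

\begin{proof}
Put $\sigma=\sinh c$. Under any law on $[e^{-c},e^c]$ with mean $m$, averaging $(Z-e^{-c})(e^c-Z)\ge0$ gives
\[
\E Z^2\le2m\cosh c-1\le m^2\cosh^2c,
\]
so the variance is at most $\sigma^2m^2$. This relation between variance and mean survives rescaling.

Let $\psi(\lambda)=\log\E e^{\lambda Z/\E Z}$. Then $\psi'(\lambda)>0$ and $\psi''(\lambda)$ are the mean and variance of $Z/\E Z$ under the law reweighted in proportion to $e^{\lambda Z/\E Z}$. Hence $\psi''\le\sigma^2(\psi')^2$. In other words, the function $1/\psi'(\lambda)+\sigma^2\lambda$, which equals $1$ at $0$, is nondecreasing. So $\psi'(\lambda)\le1/(1-\sigma^2\lambda)$ for $0\le\lambda<\sigma^{-2}$, and the reverse inequality holds for $\lambda\le0$. Integrating from $0$ in either direction gives
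\[
\psi(\lambda)\le-\sigma^{-2}\log(1-\sigma^2\lambda)\qquad(\lambda<\sigma^{-2}).
\]
Take $\lambda=(1-e^{-t})/\sigma^2$, so that $\psi(\lambda)\le t/\sigma^2$. As $\lambda$ has the sign of $t$, the event in question implies $\lambda W\ge\lambda e^t=(e^t-1)/\sigma^2$. Markov's inequality for $e^{n\lambda W}$, whose mean is $e^{n\psi(\lambda)}$, finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $R_\alpha<\infty$, H\"older's inequality with exponents $\alpha$ and $1/s$ gives
\begin{equation}
\label{eq:holder}
\mu_1=\E_Q\Big[\frac{dP}{dQ}\,e^{(\alpha-1)h}\Big]\le\big(e^{R_\alpha}\mu_2\big)^s .
\end{equation}
Thus $R^h_\alpha\le R_\alpha$ in all cases.

Apply Lemma~\ref{lem:tail} to $U$ with $(c,t)=(sa,s\eta)$, and to $V$ with $(c,t)=(a,-\eta)$. We have $e^t-1-t\ge t^2/2+t^3/6\ge t^2/3$ for $t\ge-1$, and $\sinh(sa)\le s\sinh a$ by convexity. Therefore each of the events $\{\log U\ge s\eta\}$ and $\{\log V\le-\eta\}$ has probability at most
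\[
\exp\Big(-\frac{n\eta^2}{3\sinh^2a}\Big)\le\frac\beta2 .
\]
Outside these two events, \eqref{eq:error} gives $R^{h,n}_\alpha-R^h_\alpha\le2\eta$.
\end{proof}

\subsection{The complementary results}

Theorem~\ref{thm:main} does not depend on this subsection.

\begin{proof}[Proof of Proposition~\ref{prop:normalized}]
We may assume $\eta<1$. Let $n\ge\underline n$. We first show that, for all $t\ge0$,
\begin{equation}
\label{eq:tails}
\Pr\big(\tfrac1s\log U\ge t\big)\le e^{-Lt^2/\eta^2},\qquad
\Pr(1-V\ge t)\le e^{-Lt^2/\eta^2}.
\end{equation}
Put $\kappa=\sinh(sa)/s$. If $s\ge1/2$, then $\kappa\le e^{sa}$. If $s\le1/2$, then $\kappa\le2\sinh(a/2)\le e^{a/2}$ by convexity. In both cases $n\ge2\kappa^2L/\eta^2$. Lemma~\ref{lem:tail} and $e^{st}-1-st\ge s^2t^2/2$ now give the first bound.

For the second, let $Y=e^{\alpha h(X_{1,1})}/\mu_2$. Since $\mu_2\ge1$, we have $0<Y\le e^a$ and $\E Y=1$, so $\E Y^2\le e^a$. For $\lambda\ge0$ it follows that
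\[
\E e^{-\lambda Y}\le1-\lambda+\tfrac12\lambda^2e^a\le\exp\big(-\lambda+\tfrac12\lambda^2e^a\big).
\]
Markov's inequality with $\lambda=te^{-a}$ yields $\Pr(1-V\ge t)\le\exp(-nt^2/(2e^a))$. This proves \eqref{eq:tails}.

Let $x=\max\{0,\frac1s\log U\}/\eta$ and $y=\max\{0,1-V\}/\eta$. By \eqref{eq:tails}, each of the independent variables $Lx^2$ and $Ly^2$ is stochastically dominated by a standard exponential variable. The event
\[
B=\{y>1\}\cup\{x^2+y^2>36/25\}
\]
is increasing in $x$ and $y$. Comparison with two independent exponentials therefore gives
\[
\Pr(B)\le e^{-L}+\int_0^L e^{-u}\,e^{-(36L/25-u)}\,du
=e^{-L}\big(1+Le^{-11L/25}\big)\le\beta,
\]
where the last step uses $L\le e^{L/e}$ and $1/e<11/25$.

Outside $B$ we have $0\le y\le1$, and Cauchy--Schwarz gives $x+\frac43y\le\frac53\cdot\frac65=2$. Since $\log(1+\eta)\ge\eta\log2\ge\frac23\eta$,
\[
\tfrac1s\log U\le\eta x\le(1-y)\,2\eta+y\,\tfrac23\eta
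\le(1-y)\log\frac{1+\eta}{1-\eta}+y\log(1+\eta).
\]
By convexity, $-\log V\le-\log(1-\eta y)\le-y\log(1-\eta)$. Adding the two bounds shows that \eqref{eq:error} is at most $\log\frac{1+\eta}{1-\eta}$. Together with $R^h_\alpha\le R_\alpha$, this is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Choose $c\in(0,C)$ with $2\sqrt r<z_\beta\sinh(\alpha c)$. Let $h(1)=c$ and $h(0)=-c$, and let $Q(x)\propto e^{-\alpha h(x)}$ and $P(x)\propto e^{-(\alpha-1)h(x)}$. Then $dP/dQ\propto e^h$, so \eqref{eq:holder} is an equality and $R^h_\alpha=R_\alpha$.

Under $Q$, the variable $e^{\alpha h}$ has mean $1/\cosh(\alpha c)$ and second moment $1$. Hence $e^{\alpha h}/\mu_2$ has variance $\sinh^2(\alpha c)$. By \eqref{eq:error}, the central limit theorem, the delta method and the independence of the two samples, $\sqrt n\,(R^{h,n}_\alpha-R_\alpha)$ converges in law to $N(0,v)$ for some $v\ge\sinh^2(\alpha c)$.

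As $\eta\to0$ with $n=\lceil r/\eta^2\rceil$, we have $\sqrt n\log\frac{1+\eta}{1-\eta}\to2\sqrt r$. The probability that \eqref{eq:goal} fails therefore tends to $\Pr\big(N(0,1)>2\sqrt{r/v}\big)$. This exceeds $\beta$ because $2\sqrt{r/v}<z_\beta$.
\end{proof}

\end{document}
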